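\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\logic}{\mathsf{L}}
\newcommand{\Kfive}{\mathsf{K5}}
\newcommand{\KDfive}{\mathsf{KD5}}
\newcommand{\Kff}{\mathsf{K45}}
\newcommand{\KDff}{\mathsf{KD45}}
\newcommand{\KBfive}{\mathsf{KB5}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\alt}{\mathsf{alt}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\const}{\mathsf{const}}
\newcommand{\frE}{\mathsf{E}}
\newcommand{\frC}{\mathsf{C}}
\newcommand{\frF}{\mathsf{F}}
\newcommand{\frG}{\mathsf{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\coNEXP}{\textup{\textsc{coNExpTime}}}

\begin{document}

\title{All Normal Extensions of $\Kfive$: Classification and Complexity of
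Uniform Lyndon Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform Lyndon Interpolation in All Normal Extensions of $\Kfive$}
\institute{}
\maketitle

\begin{abstract}
We show that, counting the inconsistent logic, exactly 14 normal extensions of
modal logic $\Kfive$ have the uniform Lyndon interpolation property (ULIP) and
exactly 16 have the Craig interpolation property. For each fixed normal
extension, we construct in time $2^{O(n)}$ an explicit formula that is a uniform
Lyndon interpolant whenever one exists. For non-tabular logics this bound is
optimal. For each normal extension without the ULIP, we determine the complexity
of deciding whether a given formula has a uniform Lyndon interpolant over a given
set of literals. Depending on two numerical parameters of the logic, the problem
is $\Pi^p_2$-complete, $\Pi^p_4$-complete, or \coNEXP-complete.
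\end{abstract}

\section{Introduction}

A logic has the uniform interpolation property (UIP) when atoms can be eliminated
from a formula without losing any consequence that does not mention them. This
implies the Craig interpolation property (CIP). The UIP was established for
intuitionistic logic by Pitts~\cite{Pitts} and later for many modal logics (see,
e.g., \cite{Visser}). Keeping track of the polarities of atoms turns the CIP into
the Lyndon interpolation property (LIP) and the UIP into Kurahashi's uniform Lyndon
interpolation property (ULIP)~\cite{Kur20}.

The six logics $\Kfive$, $\KDfive$, $\Kff$, $\KDff$, $\KBfive$, and $\Sfive$ have
the ULIP because they are locally tabular~\cite{NT} and have the LIP~\cite{Kuz16},
as observed in~\cite{Kur20}. Van der Giessen, Jalali, and Kuznets~\cite{GJK} gave a
constructive proof for $\Kfive$. Their main theorem is that $\Kfive$ has a version
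of the ULIP for layered sequents, called the BLUIP. They state no bound on the size
of interpolants and leave the construction for the other five logics to future
work.

There are infinitely many other normal extensions of $\Kfive$~\cite{NT}, and the
known classifications reach only some of them. Maksimova showed that the consistent
extensions of $\Sfive$ with the CIP are $\Sfive$ and the logics of the one- and
two-element clusters, and that the last of these lacks the LIP (see~\cite{GM}).
Recent work completes her classification of the CIP above $\mathsf{S4}$~\cite{SV}
and settles the LIP above $\mathsf{S4}$ in finite height~\cite{Kur24}.
Karpenko~\cite{Karp} classified deductive interpolation above the logic of
inequality and, hence, above $\KBfive$.

In this paper, we treat every normal extension $\logic$ of $\Kfive$.
\begin{enumerate}
\item Exactly 14 of these logics have the ULIP (equivalently, the LIP), and exactly
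16 have the UIP (equivalently, the CIP), the inconsistent logic included. The six
logics above are the only non-tabular ones among them (Theorem~\ref{thm:class}).
\item For each fixed $\logic$, with or without the ULIP, every uniform Lyndon
interpolant that exists can be computed, up to equivalence, in time $2^{O(n)}$ and
with modal depth at most two (Corollary~\ref{cor:compute}). The same construction
gives the BLUIP for all six logics, within the same time bound
(Theorem~\ref{thm:bluip}).
\item For each $\logic$ without the ULIP, the existence of a uniform Lyndon
interpolant is complete for $\Pi^p_2$, $\Pi^p_4$, or \coNEXP, and we say which
(Theorem~\ref{thm:exist}). In the $\Pi^p_4$ case, the problem without polarities
is only $\Pi^p_2$-complete.
\end{enumerate}

The closest quantitative results are the following. Ghilardi, Lutz, Wolter, and
Zakharyaschev~\cite{GLWZ} obtained exponential uniform interpolants for $\Sfive$,
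without polarities. They also showed that conservativity in $\Sfive$ is
\coNEXP-complete, which suggested our third lower bound. Ten Cate, Kuijer, and
Wolter~\cite{tCKW} proved exponential lower bounds on the size of interpolants for
a wide class of non-tabular logics; Proposition~\ref{prop:size} is a variant in the
form we need. Interpolant existence has been studied for uniform interpolants in
description logics~\cite{LW} and for Craig interpolants above
$\mathsf{K4.3}$~\cite{KWZ}. To the best of our knowledge, it has not been studied
for the extensions of $\Kfive$ in general.

The link between interpolation and amalgamation that we use is due to
Maksimova~\cite{GM}, and the amalgams are bisimulation products in the sense of
Marx~\cite{Marx}. Versions with polarities are due to
Kurahashi~\cite{Kur20,Kur24} and Dvorkin~\cite{Dvo}. We need a criterion for a
single formula and prove it directly. Routine proofs are in the Appendix.

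\section{Preliminaries}

Formulas are built from \emph{literals} $p,\overline p$ and constants $\top,\bot$
by $\wedge,\vee,\Box,\Diamond$. The negation $\overline\phi$ is defined by De Morgan
duality, and $\phi\to\psi$ is $\overline\phi\vee\psi$. We write $|\phi|$ for the
number of symbols of $\phi$ and $\Lit(\phi)$ for its set of literals. A
\emph{$\Lambda$-formula} is one whose literals all belong to $\Lambda$. Throughout,
$\logic$ is a fixed normal modal logic containing
$\Kfive=\mathsf K+(\Diamond p\to\Box\Diamond p)$. Constants in $O(\cdot)$ may depend
on $\logic$.

\begin{definition}[Interpolation]
An \emph{instance} is a pair $(\phi,\Lambda)$ with $\Lambda\subseteq\Lit(\phi)$. It
is \emph{symmetric} iff both $\Lambda$ and $\Lit(\phi)$ are closed under negation.
Its \emph{uniform Lyndon interpolant} is a $\Lambda$-formula $\xi$ such that
\begin{enumerate}
\item $\vdash_\logic\phi\to\xi$, and
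\item $\vdash_\logic\phi\to\psi$ implies $\vdash_\logic\xi\to\psi$ whenever
$\Lit(\phi)\cap\Lit(\psi)\subseteq\Lambda$.
\end{enumerate}
Logic $\logic$ has the \emph{ULIP} (\emph{UIP}) iff every (symmetric) instance has
such an interpolant. It has the \emph{LIP} (\emph{CIP}) iff, whenever
$\vdash_\logic\phi\to\psi$, we have $\vdash_\logic\phi\to\xi$ and
$\vdash_\logic\xi\to\psi$ for some $\xi$ whose literals (atoms) all occur in both
$\phi$ and $\psi$.
\end{definition}

Uniform Lyndon interpolants are unique up to equivalence. Any formula can be
\emph{padded} with conjuncts $\ell\vee\top$ to make further literals occur in it,
which we do tacitly. Thus, our UIP is the usual property, with no condition on
polarities. In~\cite{GJK}, the ULIP is stated dually and for one literal at a time.
That formulation is equivalent to ours by negation and iteration.

\begin{definition}[Frames and models]
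A \emph{frame} is one of the following rooted Kripke frames, where $m\ge1$, $k\ge0$,
and a \emph{cluster} is a set of worlds that all see each other and themselves:
\begin{itemize}
\item $\frE$ is a single irreflexive world;
\item $\frC_m$ is a cluster of $m$ worlds, one of which is the root;
\item $\frF_{m,k}$ is a cluster of $m+k$ worlds together with a root that has no
predecessors and sees exactly $m$ of them.
\end{itemize}
Frames other than $\frE$ are \emph{serial}. An \emph{$\logic$-frame} is a frame
validating $\logic$, and an \emph{($\logic$-)model} is a Kripke model on an
($\logic$-)frame.
\end{definition}

For a model $\calM$, we denote the root by $\rho_\calM$, the cluster by $C_\calM$,
and the set of successors of the root by $S_\calM$. Worlds in $S_\calM$ are
\emph{seen}, and worlds in $C_\calM\setminus S_\calM$ are \emph{unseen}. On $\frE$
both sets are empty. On $\frC_m$ every world is seen, including the root. We write
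$\calM\vDash\phi$ for truth at the root and $|\calM|$ for the number of worlds.

\begin{theorem}[\cite{Nagle}; see also {\cite[Sect.~2]{GJK}}]
$\vdash_\logic\phi$ iff $\calM\vDash\phi$ for every $\logic$-model~$\calM$.
\end{theorem}

A \emph{cover} of $\calN$ by $\calK$ is a map $f\colon\calK\to\calN$ with
$f(\rho_\calK)=\rho_\calN$, $f(S_\calK)=S_\calN$, and $f(C_\calK)=C_\calN$. Covers
are exactly the root-preserving p-morphisms of the underlying frames. The following
facts are immediate.
\begin{description}
\item[(F1)] Under a cover, every seen world has a seen preimage, and all preimages
of an unseen world are unseen.
\item[(F2)] $\frF_{m,k}$ covers exactly the frames $\frF_{m',k'}$ and $\frC_{m'}$
with $m'\le m$ and $k'\le k$. Frame $\frC_m$ covers exactly the $\frC_{m'}$ with
$m'\le m$, and $\frE$ covers only itself.
\item[(F3)] A frame covered by an $\logic$-frame is an $\logic$-frame. If
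$\frF_{m,k}$ is an $\logic$-frame, so is its generated subframe $\frC_{m+k}$.
\end{description}
Logic $\logic$ is \emph{tabular} iff there are finitely many $\logic$-frames.
Otherwise, every $\frC_m$ is an $\logic$-frame by (F3).

\begin{lemma}[Threshold]\label{lem:thr}
There is $t\ge1$ such that $\frF_{m,k}$ is an $\logic$-frame iff
$\frF_{\min(m,t),\min(k,t)}$ is, and $\frC_m$ is an $\logic$-frame iff
$\frC_{\min(m,t)}$ is.
\end{lemma}
\begin{proof}
The pairs $(m,k)$ for which $\frF_{m,k}$ is not an $\logic$-frame form an upward
closed set. By Dickson's lemma it has finitely many minimal elements. Let $t$ bound
their coordinates and the least $m$, if any, for which $\frC_m$ is not an
$\logic$-frame.\qed
\end{proof}
We fix such a $t$ for the rest of the paper.

\begin{definition}[Comparing models]
Let $\Lambda$ be a set of literals. For worlds or propositional valuations $x,y$, we
write $x\le_\Lambda y$, and say that $x$ is \emph{below} $y$, iff every literal of
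$\Lambda$ true at $x$ is true at $y$. For sets, $X\sqsubseteq_\Lambda Y$ means that
each element of $X$ is below one of $Y$ and each element of $Y$ is above one of $X$.
We put
\[
\calM\preceq_\Lambda\calN\quad\text{iff}\quad
\rho_\calM\le_\Lambda\rho_\calN,\quad S_\calM\sqsubseteq_\Lambda S_\calN,
\quad\text{and}\quad C_\calM\sqsubseteq_\Lambda C_\calN .
\]
A \emph{$\Lambda$-cover} is a cover $f\colon\calK\to\calN$ with
$x\le_\Lambda f(x)$ for all $x$. Its existence implies $\calK\preceq_\Lambda\calN$.
We omit the subscript $\Lambda$ when it is clear.
\end{definition}

\begin{lemma}[cf.~\cite{Kur20,Kur24}]\label{lem:basic}
\begin{enumerate}
\item Let $\calM\preceq_\Lambda\calN$. Let $x,y$ be the two roots, or let
$x\in C_\calM$ and $y\in C_\calN$ with $x\le_\Lambda y$. Then every
$\Lambda$-formula true at $x$ is true at $y$.
\item If $u\le_{\Lambda_1\cap\Lambda_2}w$, then
$u\le_{\Lambda_1}v\le_{\Lambda_2}w$ for some valuation $v$.
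\end{enumerate}
\end{lemma}

For finite $\Lambda$, let $v^\Lambda$ be the conjunction of the literals of $\Lambda$
true at $v$, and let $v_\Lambda$ be the disjunction of those false at $v$. Both are
$\Lambda$-formulas, and
\begin{equation}\label{eq:char}
x\vDash v^\Lambda\ \text{ iff }\ v\le x,\qquad\qquad
x\nvDash v_\Lambda\ \text{ iff }\ x\le v.
\end{equation}

\section{Layered Profiles}

Fix an instance $(\phi,\Lambda)$. Let $n=|\phi|$, and let $\Val$ be the set of
valuations of the atoms of $\phi$. A \emph{modal subformula} is a subformula that
begins with $\Box$ or $\Diamond$. For a set $A$ of modal subformulas of $\phi$ and a
subformula $\theta$, we write $v\vDash_A\theta$ iff $\theta$ is true when its
outermost modal subformulas are evaluated by membership in $A$ and its remaining
literals by $v$.

\begin{definition}[Profiles]
A \emph{profile} is a pair $\pi=(A,B)$ of sets of modal subformulas of $\phi$. A
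valuation $v$ is \emph{$C$-admissible} for $\pi$ iff $v\vDash_B\theta$ for all
$\Box\theta\in B$. It is \emph{$S$-admissible} iff $v\vDash_B\theta$ for all
$\Box\theta\in A\cup B$. A model $\calM$ \emph{realizes} $\pi$ iff
\begin{itemize}
\item $\rho_\calM\vDash_A\phi$;
\item all seen worlds are $S$-admissible and all unseen worlds are $C$-admissible;
\item for each $\Diamond\theta\in A$ there is $x\in S_\calM$ with $x\vDash_B\theta$;
\item for each $\Diamond\theta\in B$ there is $x\in C_\calM$ with $x\vDash_B\theta$.
\end{itemize}
The \emph{actual profile} of $\calM$ consists of the modal subformulas true at the
root and of those true at some (equivalently, for serial $\calM$, every) world of
the cluster.
\end{definition}

\begin{lemma}\label{lem:prof}
If $\calM\vDash\phi$, then $\calM$ realizes its actual profile. Conversely, let an
$\logic$-model $\calM$ realize $\pi=(A,B)$.
\begin{enumerate}
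\item $\calM\vDash\phi$, and $x\vDash_B\theta$ implies $\calM,x\vDash\theta$ for
$x\in C_\calM$.
\item There is a set of at most $2n+2$ worlds, called a \emph{core}, such that every
submodel containing it is an $\logic$-model realizing $\pi$.
\item If $\calM$ is serial, it still realizes $\pi$ after adding $S$-admissible seen
worlds or, when the root is irreflexive, $C$-admissible unseen worlds.
\end{enumerate}
\end{lemma}

We want a $\Lambda$-formula saying that some $\logic$-model below the current one
realizes $\pi$. Listing all such models may take doubly exponential space. Instead,
we list the valuations of a layer only when there are fewer than $t$ of them. In the
remaining case, the formula selects the usable valuations itself.

\begin{definition}[Templates]
A \emph{template} for $\pi=(A,B)$ is a tuple $\tau=(r,P,Q,\frG)$ such that
\begin{itemize}
\item $r\in\Val$ and $r\vDash_A\phi$;
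\item $P\subseteq\Val$ is a nonempty set of $S$-admissible valuations that has fewer
than $t$ elements or contains all $S$-admissible valuations;
\item $Q\subseteq\Val$ is a set of $C$-admissible valuations that has fewer than $t$
elements or contains all $C$-admissible valuations;
\item $\frG$ is an $\logic$-frame, and either $\frG=\frF_{|P|,|Q|}$, or
$\frG=\frC_{|P|}$, $Q=\emptyset$, and $r\in P$.
\end{itemize}
\end{definition}

Given $\tau$ and $Y\subseteq\Val$, put
\[
s(Y)=\bigvee_{v\in P\cap Y}\Diamond v^\Lambda,\qquad\qquad
c(Y)=s(Y)\vee\bigvee_{v\in Q\cap Y}\Diamond\Diamond v^\Lambda .
\]
Let $\|\theta\|=\{v\in\Val\mid v\vDash_B\theta\}$ and
${\downarrow}y=\{v\in\Val\mid v\le y\}$. Let $d$ be $\Diamond r^\Lambda$ if
$\frG=\frC_{|P|}$ and $\Diamond\top$ otherwise. Define
\begin{equation}\label{eq:chi}
\begin{split}
\chi_\tau={}& r^\Lambda\wedge d\wedge
\bigwedge_{\Diamond\theta\in A}s(\|\theta\|)\wedge
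\bigwedge_{\Diamond\theta\in B}c(\|\theta\|)\\
&\wedge\bigwedge_{y\in\Val}\bigl(\Box y_\Lambda\vee s({\downarrow}y)\bigr)
\wedge\bigwedge_{y\in\Val}\bigl(\Box\Box y_\Lambda\vee c({\downarrow}y)\bigr).
\end{split}
\end{equation}
Let $\chi_\pi$ be the disjunction of $\chi_\tau$ over all templates for $\pi$. If
$\frE$ is an $\logic$-frame, we add a disjunct $r^\Lambda\wedge\Box\bot$ for each
$r\in\Val$ such that $\frE$ with valuation $r$ realizes $\pi$. Finally, let
$\chi=\bigvee_\pi\chi_\pi$.

\begin{theorem}\label{thm:chi}
Formulas $\chi_\pi$ and $\chi$ are $\Lambda$-formulas of modal depth at most two,
computable in time $2^{O(n)}$. For every model $\calN$, we have $\calN\vDash\chi_\pi$
iff some $\logic$-model $\calM\preceq\calN$ realizes $\pi$. Hence,
$\calN\vDash\chi$ iff some $\logic$-model $\calM\preceq\calN$ satisfies $\phi$.
\end{theorem}
\begin{proof}
There are at most $4^n$ profiles and $2^{O(tn)}$ templates, and each $\chi_\tau$ has
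length $O(n4^n)$. Being an $\logic$-frame is checked in a fixed finite table by
Lemma~\ref{lem:thr}. This gives the first claim. If $\calM\preceq\calN$, then both
models are on $\frE$ or both are serial. The first case is handled by the disjuncts
$r^\Lambda\wedge\Box\bot$, so let $\calN$ be serial.

Suppose $\calN\vDash\chi_\tau$. Put
\[
P^*=\{v\in P\mid\calN\vDash\Diamond v^\Lambda\},\qquad
Q^*=\{v\in Q\mid\calN\vDash\Diamond\Diamond v^\Lambda\}.
\]
Each element of $P^*$ is below a seen world of $\calN$, and each element of $Q^*$ is
below a world of $C_\calN$. If $y$ is the valuation of a seen world, then
$\Box y_\Lambda$ is false by~\eqref{eq:char}. So $s({\downarrow}y)$ is true, i.e.,
some element of $P^*$ is below $y$. In the same way, every world of $C_\calN$ is
above an element of $P^*\cup Q^*$. Thus,
$\emptyset\ne P^*\sqsubseteq S_\calN$ and $P^*\cup Q^*\sqsubseteq C_\calN$.

If $\frG=\frF_{|P|,|Q|}$, let $\calM$ have a root with valuation $r$, one seen world
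for each element of $P^*$, and one unseen world for each element of $Q^*$. If
$\frG=\frC_{|P|}$, then $r\in P^*$ because $d$ is true, and we let $\calM$ be the
cluster $P^*$ rooted at $r$. In both cases $\frG$ covers $\calM$, so $\calM$ is an
$\logic$-model. By the first line of~\eqref{eq:chi}, $\calM\preceq\calN$ and $\calM$
realizes $\pi$.

Conversely, let an $\logic$-model $\calM\preceq\calN$ realize $\pi$. Let $r$ be the
valuation of its root. Let $P$ consist of the valuations of its seen worlds if there
are fewer than $t$ such worlds, and of all $S$-admissible valuations otherwise.
Define $Q$ likewise from the unseen worlds and $C$-admissibility. Let $\frG$ be
$\frC_{|P|}$ if $\calM$ is a cluster and $\frF_{|P|,|Q|}$ otherwise. This is an
$\logic$-frame by Lemma~\ref{lem:thr} and (F3), so we have a template $\tau$.

The valuations of seen worlds of $\calM$ lie in $P^*$, and those of unseen worlds lie
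in $Q^*$. This gives the first line of~\eqref{eq:chi}. If
$\calN\nvDash\Box y_\Lambda$, then $z\le y$ for some $z\in S_\calN$, and $x\le z$ for
some $x\in S_\calM$. The valuation of $x$ makes $s({\downarrow}y)$ true. The last
conjunction is verified in the same way, using $C_\calM\sqsubseteq C_\calN$.

The statement about $\chi$ follows by Lemma~\ref{lem:prof}.\qed
\end{proof}

\section{Uniform Lyndon Interpolation}

\begin{definition}[Lifts and obstructions]
Given an instance $(\phi,\Lambda)$, a \emph{lift} of an $\logic$-model $\calN$ is an
$\logic$-model $\calK\vDash\phi$ with a $\Lambda$-cover $\calK\to\calN$. An
\emph{obstruction} is a pair $(\calM,\calN)$ of $\logic$-models such that
$\calM\vDash\phi$, $\calM\preceq\calN$, and $\calN$ has no lift.
\end{definition}

We use Jankov--Fine formulas (see~\cite{BdRV}). Let $\calN=(W,R,V)$ be a model. For
each $w\in W$, take a fresh atom $z_w$ and a propositional formula $\eta_w$ true at
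$w$. Put $D(\calN,\eta)=z_{\rho_\calN}\wedge\delta\wedge\Box\delta\wedge\Box\Box\delta$,
where
\[
\delta=\bigvee_{w\in W}\Bigl(z_w\wedge\bigwedge_{u\ne w}\overline{z_u}\wedge\eta_w
\wedge\Box\bigvee_{wRu}z_u\wedge\bigwedge_{wRu}\Diamond z_u\Bigr).
\]
Model $\calN$ satisfies $D(\calN,\eta)$ once each $z_w$ is made true exactly at $w$.
If $\calK\vDash D(\calN,\eta)$, then every world $x$ of $\calK$ satisfies exactly one
$z_w$, and $f(x)=w$ defines a cover with $x\vDash\eta_{f(x)}$.

\begin{lemma}\label{lem:crit}
The following are equivalent for an instance $(\phi,\Lambda)$:
\begin{enumerate}
\item[(a)] $\chi$ is a uniform Lyndon interpolant;
\item[(b)] there is a uniform Lyndon interpolant;
\item[(c)] if $\vdash_\logic\phi\to\psi$ and
$\Lit(\phi)\cap\Lit(\psi)\subseteq\Lambda$, then $\vdash_\logic\phi\to\xi$ and
$\vdash_\logic\xi\to\psi$ for some $\Lambda$-formula $\xi$;
\item[(d)] there is no obstruction.
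\end{enumerate}
\end{lemma}
\begin{proof}
Clearly, (a) implies (b) and (b) implies (c).

For (c)$\Rightarrow$(d), let $(\calM,\calN)$ be an obstruction, and let $\psi$ be the
negation of $D(\calN,\eta)$ for $\eta_w=\overline{w_\Lambda}$. Apart from fresh atoms,
$\psi$ contains only literals of $\Lambda$. By~\eqref{eq:char}, an $\logic$-model of
$\phi\wedge\overline\psi$ would be a lift of $\calN$. So $\vdash_\logic\phi\to\psi$.
Interpret the fresh atoms in $\calN$ so that $\psi$ is false. A formula $\xi$ as in
(c) is true in $\calM$, hence in $\calN$ by Lemma~\ref{lem:basic}(1), which
contradicts $\vdash_\logic\xi\to\psi$.

For (d)$\Rightarrow$(a), we have $\vdash_\logic\phi\to\chi$ by Theorem~\ref{thm:chi}.
Let $\psi$ be as in (c), and let an $\logic$-model $\calN$ satisfy $\chi$. By
Theorem~\ref{thm:chi} and (d), it has a lift $f\colon\calK\to\calN$. By
Lemma~\ref{lem:basic}(2), we can give each world $x$ of $\calK$ a new valuation $x'$
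with $x\le_{\Lit(\phi)}x'\le_{\Lit(\psi)}f(x)$. By Lemma~\ref{lem:basic}(1), the
resulting $\logic$-model satisfies $\phi$. Hence it satisfies $\psi$, and so does
$\calN$.\qed
\end{proof}

\begin{corollary}\label{cor:compute}
For every normal $\logic\supseteq\Kfive$, there is an algorithm that, given
$(\phi,\Lambda)$, returns in time $2^{O(|\phi|)}$ a formula of modal depth at most
two that is a uniform Lyndon interpolant whenever one exists.
\end{corollary}

\begin{corollary}\label{cor:easy}
Let $\kappa$ be a $\Lambda$-formula with $\vdash_\logic\phi\to\kappa$. Suppose every
$\logic$-model of $\kappa$ can be turned into a model of $\phi$ by changing only atoms
that do not occur in $\Lambda$. Then $\kappa$ is a uniform Lyndon interpolant of
$(\phi,\Lambda)$.
\end{corollary}
\begin{proof}
Every $\logic$-model of $\kappa$ has a lift via the identity map. So there is no
obstruction by Lemma~\ref{lem:basic}(1), and $\vdash_\logic\kappa\to\chi$ by
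Theorem~\ref{thm:chi}. Apply Lemma~\ref{lem:crit}.\qed
\end{proof}

An \emph{amalgam} of $\logic$-models $\calM\preceq_\Lambda\calN$ is an $\logic$-frame
with covers $g$ onto $\calM$ and $f$ onto $\calN$ such that $g(x)\le_\Lambda f(x)$ for
all $x$.

\begin{lemma}\label{lem:amalg}
Logic $\logic$ has the ULIP iff it has the LIP iff, for each finite $\Lambda$, all
$\logic$-models $\calM\preceq_\Lambda\calN$ have an amalgam. The same holds for the UIP
and the CIP, with $\Lambda$ closed under negation.
\end{lemma}
\begin{proof}
The ULIP gives the LIP by taking $\Lambda=\Lit(\phi)\cap\Lit(\psi)$. The LIP gives
condition (c) of Lemma~\ref{lem:crit}, so no instance has an obstruction. Given
$\calM\preceq_\Lambda\calN$, apply this to $\phi=D(\calM,\eta)$ with
$\eta_w=w^\Lambda$. The resulting lift $f\colon\calK\to\calN$ also has a cover $g$ onto
$\calM$, and $g(x)\le x\le f(x)$. So its frame is an amalgam. Finally, if
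$\calM\vDash\phi$, then an amalgam with the valuation pulled back from $\calM$ is a
lift of $\calN$. So amalgams exclude obstructions and give the ULIP. For the UIP and
the CIP, repeat the argument with symmetric instances.\qed
\end{proof}

The axiom $\alt_j=\bigvee_{i=0}^{j}\Box\bigl(\bigwedge_{h<i}p_h\to p_i\bigr)$ is valid
in a frame iff every world has at most $j$ successors.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|l|l|l|c|}
\hline
 & Serial $\logic$-frames & Without $\frE$ & With $\frE$ & LIP, ULIP\\
\hline
1 & none & inconsistent & $\mathsf K+\Box\bot$ & yes\\
2 & $\frC_1$ & $\Sfive+\alt_1$ & $\KBfive+\alt_1$ & yes\\
3 & $\frC_1,\frC_2$ & $\Sfive+\alt_2$ & $\KBfive+\alt_2$ & no\\
4 & all $\frC_m$ & $\Sfive$ & $\KBfive$ & yes\\
5 & $\frC_1,\frF_{1,0}$ & $\KDff+\alt_1$ & $\Kff+\alt_1$ & yes\\
6 & $\frC_1,\frC_2,\frF_{1,0},\frF_{2,0}$ & $\KDff+\alt_2$ & $\Kff+\alt_2$ & yes\\
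7 & all $\frC_m$ and $\frF_{m,0}$ & $\KDff$ & $\Kff$ & yes\\
8 & all $\frC_m$ and $\frF_{m,k}$ & $\KDfive$ & $\Kfive$ & yes\\
\hline
\end{tabular}
\medskip
\caption{The normal extensions of $\Kfive$ with the CIP (equivalently, the UIP).}
\label{tab:logics}
\end{table}

\begin{theorem}[Classification]\label{thm:class}
A normal extension of $\Kfive$ has the CIP iff it has the UIP iff it is one of the 16
logics in Table~\ref{tab:logics}. It has the LIP iff it has the ULIP iff it is one of
the 14 logics of that table outside row~3.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:amalg}. Recall that a logic is determined by its frames.

\smallskip\noindent\textbf{Constructing amalgams.}
Two models $\calM\preceq\calN$ on $\frE$ have the amalgam $\frE$. For serial
$\calM\preceq\calN$, let
\[
Z=\{(x,y)\in C_\calM\times C_\calN\mid x\le y\},\qquad
Z_S=Z\cap(S_\calM\times S_\calN).
\]
The two projections map $Z$ onto the clusters and $Z_S$ onto the sets of seen worlds.
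Suppose $Y\subseteq X\subseteq Z$ and $Y\subseteq Z_S$, where $X$ still projects onto
the clusters and $Y$ onto the sets of seen worlds. Let $\frF(Y,X)$ be the frame with
cluster $X$ and a new root that sees $Y$. The projections, extended by sending the root
to the roots, are covers with $g(x)\le f(x)$.

For rows 7 and 8, take $\frF(Z_S,Z)$; in row 7 we have $Z_S=Z$. For rows 2 and 4, take
the cluster $Z$ rooted at $(\rho_\calM,\rho_\calN)$.

For rows 5 and 6, we use the following observation (cf.~\cite[Lemma~4.5]{Kur24}):
\begin{equation}\label{eq:match}
\text{if $|S_\calM|,|S_\calN|\le j\le2$, then $Y$ can be chosen with $|Y|\le j$.}
\end{equation}
Indeed, if one of the two sets is a singleton, take $Y=Z_S$. Otherwise, $Z_S$ is a
bipartite graph on $2+2$ vertices without isolated vertices, so it contains a perfect
matching. Since there are no unseen worlds in these rows, $\frF(Y,Y)$ is an amalgam.

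For row 3, let $\Lambda$ be closed under negation, so that $\le$ is an equivalence
relation. Write $C_\calM=\{\rho_\calM,x\}$ and $C_\calN=\{\rho_\calN,y\}$, allowing
repetitions. If one of $x,y$ is not equivalent to the roots, it must be equivalent to
the other one. Otherwise, all four worlds are equivalent. In both cases the cluster
$\{(\rho_\calM,\rho_\calN),(x,y)\}$ is an amalgam.

\smallskip\noindent\textbf{Failure of the LIP in row 3.}
Let $\Lambda=\{p\}$, and let $\calM$ and $\calN$ be on $\frC_2$. Make $p$ true only at
the non-root world of $\calM$ and only at the root of $\calN$. Then
$\calM\preceq\calN$. An amalgam would be $\frC_2$ with two bijective covers, and its
non-root world would violate $g(x)\le f(x)$.

\smallskip\noindent\textbf{There are no other logics.}
Let $\logic$ have the CIP and a serial frame. Taking $\Lambda=\emptyset$ shows that
\begin{equation}\label{eq:dir}
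\text{any two serial $\logic$-frames are covered by a common $\logic$-frame.}
\end{equation}
Let $c$ be the supremum of the sizes of clusters of $\logic$-frames. By (F3), $\frC_m$
is an $\logic$-frame iff $m\le c$. From now on, let $\Lambda=\{p,\overline p\}$.

Suppose $3\le c<\infty$. Take $\calM$ and $\calN$ on $\frC_c$, with $p$ true only at the
root in $\calM$ and false only at one non-root world in $\calN$. Then
$\calM\preceq\calN$. The cluster of an amalgam has at least $c-1$ worlds over the
$\overline p$-worlds of $\calM$ and at least $c-1$ other worlds over the $p$-worlds of
$\calN$. This is impossible because $2c-2>c$. So $c\in\{1,2,\infty\}$.

If no $\frF_{m,k}$ is an $\logic$-frame, we are in rows 2--4. Otherwise, $\frF_{1,0}$ is
one. Applying~\eqref{eq:dir} and (F2) to it and $\frC_m$, we see that $\frF_{m,0}$ is an
$\logic$-frame for all $m\le c$. If no $\logic$-frame has unseen worlds, we are in rows
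5--7. Otherwise, $\frF_{1,1}$ is an $\logic$-frame, and by~\eqref{eq:dir} so is
$\frF_{m,1}$ for all $m\le c$. This forces $c=\infty$.

Suppose the number of unseen worlds in $\logic$-frames has a maximum $k\ge1$.
By~\eqref{eq:dir}, $\frF_{2,k}$ is an $\logic$-frame. Take $\calM$ and $\calN$ on it, with
equal root valuations and with $p$ true at exactly one seen world in each. Make $p$ true
at all unseen worlds of $\calM$ and false at all unseen worlds of $\calN$. Then
$\calM\preceq\calN$, but an amalgam has at least $2k$ unseen worlds by (F1). So there is
no maximum, and~\eqref{eq:dir} puts us in row 8.\qed
\end{proof}

We now recall the property in the main theorem of~\cite{GJK}. Let $\logic$ be one of the
six logics in rows 4, 7, and 8. A \emph{layered sequent} $\calG$ assigns a finite multiset
$\Gamma_\sigma$ of formulas to each label $\sigma$ in a finite nonempty set. The labels are
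the trunk $\bullet$, first-layer labels $\bullet i$, and second-layer labels $i$.
Second-layer labels occur only for $\Kfive$ and $\KDfive$, and the trunk can be absent only
for $\KBfive$ and $\Sfive$. An \emph{interpretation} $\calI$ into an $\logic$-model sends
$\bullet$ to the root, each $\bullet i$ to a seen world, and each $i$ to an unseen world. It
\emph{refutes} $\calG$ iff all formulas of each $\Gamma_\sigma$ are false at
$\calI(\sigma)$. A \emph{multiformula} is built by conjunction and disjunction from
expressions $\sigma:\theta$, meaning that $\theta$ is true at $\calI(\sigma)$.

\begin{definition}[BLUIP~\cite{GJK}]
Logic $\logic$ has the \emph{BLUIP} iff for every layered sequent $\calG$ and literal $\ell$
there is a multiformula $A_\ell(\calG)$, with labels from $\calG$ and literals from
$\Lit(\calG)\setminus\{\ell\}$, such that for every interpretation $\calI$ into an
$\logic$-model $\calN$:
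\begin{enumerate}
\item if $\calI$ refutes $\calG$, then $A_\ell(\calG)$ is false under $\calI$;
\item if $A_\ell(\calG)$ is false under $\calI$, then $\calG$ is refuted by an
interpretation $\calI'$ into an $\logic$-model $\calK$, and some bisimulation between the
frames of $\calK$ and $\calN$ relates each $\calI'(\sigma)$ to $\calI(\sigma)$ and preserves,
from $\calK$ to $\calN$, all literals other than $\overline\ell$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:bluip}
Logics $\Kfive$, $\KDfive$, $\Kff$, $\KDff$, $\KBfive$, and $\Sfive$ have the BLUIP, with
$A_\ell(\calG)$ computable in time $2^{O(|\calG|)}$, where $|\calG|$ is the length of
$\calG$.
\end{theorem}
\begin{proof}
Let $\phi_\sigma$ be the conjunction of the negations of the formulas in $\Gamma_\sigma$. If
$\calG$ has a trunk, let $\sigma_0=\bullet$. Otherwise, let $\phi_\bullet=\top$, let $\sigma_0$
be any label of $\calG$, and regard $\calI(\sigma_0)$ as the root of the cluster $\calN$. Put
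\[
\phi=\phi_\bullet\wedge\bigwedge_{\bullet i}\Diamond\phi_{\bullet i}\wedge
\bigwedge_i\Diamond\Diamond\phi_i,\qquad
\Lambda=\Lit(\phi)\setminus\{\overline\ell\}.
\]
For $\pi=(A,B)$ and $\sigma\ne\bullet$, let $Y_{\pi,\sigma}$ consist of those $v\in\Val$ with
$v\vDash_B\phi_\sigma$ that are $S$-admissible (for first-layer $\sigma$) or $C$-admissible
(for second-layer $\sigma$). Let $A_\ell(\calG)$ be the De Morgan negation of
\[
\mho=\bigvee_\pi\Bigl((\sigma_0:\chi_\pi)\wedge
\bigwedge_{\sigma\ne\bullet}\bigl(\sigma:\textstyle\bigvee_{v\in Y_{\pi,\sigma}}v^\Lambda\bigr)\Bigr).
\]
Its labels, literals, and computation time are as required. If $\calI$ refutes $\calG$, then
$\calN\vDash\phi$, and the disjunct for the actual profile of $\calN$ is true.

Conversely, let the disjunct for $\pi$ be true. By Theorem~\ref{thm:chi}, some
$\logic$-model $\calM\preceq\calN$ realizes $\pi$. By Theorem~\ref{thm:class} and
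Lemma~\ref{lem:amalg}, the two models have an amalgam. With the valuation from $\calM$, it
realizes $\pi$ and has a $\Lambda$-cover $f$ onto $\calN$. For each $\sigma\ne\bullet$, add a
world $\calI'(\sigma)$ with a valuation $v\in Y_{\pi,\sigma}$ below $\calI(\sigma)$, and let $f$
send it to $\calI(\sigma)$. The new world is seen for first-layer $\sigma$ and unseen for
second-layer $\sigma$. Let $\calI'(\bullet)$ be the root. The result is an $\logic$-model, and
$\calI'$ refutes $\calG$ in it by Lemma~\ref{lem:prof}.

Finally, let $\Lambda'$ be the set of all literals except $\overline\ell$. By
Lemma~\ref{lem:basic}(2), replace the valuation of each world $x$ by some $x'$ with
$x\le_{\Lit(\phi)}x'\le_{\Lambda'}f(x)$. In the resulting model $\calK$, the interpretation
$\calI'$ still refutes $\calG$ by Lemma~\ref{lem:basic}(1), and the graph of $f$ is the
required bisimulation.\qed
\end{proof}

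For the first four of these logics, only models with an irreflexive root are used
in~\cite{GJK}. The proof covers that convention too, since the root of $\calK$ is irreflexive
whenever the root of $\calN$ is.

The exponential bound cannot be improved for non-tabular logics (cf.~\cite{tCKW}). For tuples
of atoms, let $\vec p\approx\vec q$ abbreviate $\bigwedge_i(p_i\leftrightarrow q_i)$. The
formula $\const(\vec q)=\bigwedge_i(\Box\Box q_i\vee\Box\Box\overline{q_i})$ says that $\vec q$
is constant on the cluster.

\begin{proposition}\label{prop:size}
If $\logic$ is non-tabular, then for each $j\ge1$ some symmetric instance of length $O(j)$ has
a uniform Lyndon interpolant, but none with fewer than $2^j-1$ distinct modal subformulas.
\end{proposition}
\begin{proof}
Let $\vec p,\vec q$ have length $j$, let $\Lambda$ consist of all literals over $\vec p,r$, and put
\[
\phi=\const(\vec q)\wedge\Diamond\Diamond(r\wedge\vec p\approx\vec q)\wedge
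\Diamond\Diamond(\overline r\wedge\vec p\approx\vec q).
\]
Let $\kappa=\bigvee_\alpha\bigl(\Diamond\Diamond(r\wedge\alpha)\wedge
\Diamond\Diamond(\overline r\wedge\alpha)\bigr)$, where $\alpha$ ranges over the complete
conjunctions of $\vec p$-literals. By Corollary~\ref{cor:easy}, $\kappa$ is an interpolant. Let
$\xi$ be any interpolant, so that $\xi$ is equivalent to $\kappa$.

For $h\colon\{0,1\}^j\to\{0,1\}$ with $h(\vec0)=0$, let $\calN_h$ be the cluster of all
$(\vec p,r)$-valuations $(v,h(v))$, rooted at $(\vec0,0)$. Then $\xi$ is false in $\calN_h$ and
true in the cluster $\calN_h\cup\calN_{h'}$ for $h\ne h'$. If $\calN_h$ and $\calN_{h'}$ agreed on
all modal subformulas of $\xi$, then, by induction, passing to the union would not change the
value of any subformula at any world. So these $2^{2^j-1}$ models differ pairwise on the modal
subformulas of $\xi$.\qed
\end{proof}

\section{Existence of Uniform Lyndon Interpolants}

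In this section, $\logic$ does not have the ULIP. The \emph{existence problem} asks whether a
given instance has a uniform Lyndon interpolant in $\logic$. Let
\begin{align*}
\mu&=\max\{m\ge1\mid\frF_{m,k}\text{ is an $\logic$-frame for all }k\},\\
\nu&=\max\{k\ge1\mid\frF_{m,k}\text{ is an $\logic$-frame for all }m\},
\end{align*}
with $\max\emptyset=0$. Since $\logic$ is neither $\Kfive$ nor $\KDfive$, both numbers are less
than $t$ by Lemma~\ref{lem:thr}. The same lemma gives:
\begin{description}
\item[(F4)] An $\logic$-frame with at least $t$ unseen worlds has at most $\mu$ seen worlds. An
$\logic$-frame with at least $t$ seen worlds has at most $\nu$ unseen worlds.
\end{description}

\begin{lemma}\label{lem:shrink}
Let $(\phi,\Lambda)$ be an instance and $n=|\phi|$. The \emph{type} of a world is the set of
literals of $\Lambda$ true at it.
\begin{enumerate}
\item If $(\calM,\calN)$ is an obstruction, then so is $(\calM,\calN')$ for a submodel $\calN'$ of
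$\calN$ with at most $t$ seen and at most $t$ unseen worlds of each type.
\item If one model of an obstruction has $O(n)$ worlds, then there is an obstruction in which both
have $O(n)$ worlds.
\item If $\calN$ has a lift, then it has one with at most $|\calN|+2n+2$ worlds. The existence of a
lift is decidable in time $(2^n|\calN|)^{O(n)}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Complexity]\label{thm:exist}
Let $\logic$ be a normal extension of $\Kfive$ without the ULIP. The existence problem for $\logic$ is
\begin{enumerate}
\item $\Pi^p_2$-complete if $\mu=\nu=0$;
\item $\Pi^p_4$-complete if $\mu\in\{1,2\}$ and $\nu=0$;
\item \coNEXP-complete if $\mu\ge3$ or $\nu\ge1$.
\end{enumerate}
If $\logic$ also lacks the UIP, then the problem for symmetric instances is $\Pi^p_2$-complete in
cases 1 and 2 and \coNEXP-complete in case 3.
\end{theorem}

All cases occur. Tabular logics have $\mu=\nu=0$. For fixed $j\ge1$, the logic of the frames
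$\frF_{j,k}$, $k\ge0$, has $\mu=j$ and $\nu=0$, because the Jankov--Fine formula of
$\frF_{j+1,0}$ cannot be satisfied at any world of these frames.

\begin{proof}
By Lemma~\ref{lem:crit}, we have to decide whether there is no obstruction. Both models of an
obstruction are serial, since on $\frE$ the first would be a lift of the second.

\smallskip\noindent\textbf{Upper bound \coNEXP.}
By Lemma~\ref{lem:shrink}(1) and Theorem~\ref{thm:chi}, an obstruction exists iff some
$\logic$-model with at most $2t\cdot2^n+1$ worlds satisfies $\chi$ and has no lift. We guess this
model and check both conditions in exponential time, using Lemma~\ref{lem:shrink}(3).

\smallskip\noindent\textbf{Upper bound $\Pi^p_2$.}
Let $\nu=0$ and $\mu\le2$. Call an obstruction \emph{short} iff both models have $O(n)$ worlds,
for a constant large enough for the applications of Lemma~\ref{lem:shrink}(2) below. By
Lemma~\ref{lem:shrink}(3), the existence of a short obstruction is in $\Sigma^p_2$.

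By (F4), every $\logic$-model with at least $2t$ worlds is of one of two kinds. It is \emph{flat}
if it has at least $t$ seen worlds and no unseen ones. It is \emph{narrow} if it has at least $t$
unseen worlds and at most $\mu$ seen ones. Let $(\calM,\calN)$ be an obstruction. If either model
has fewer than $2t$ worlds, there is a short obstruction. Four cases remain, and we use the notation
from the proof of Theorem~\ref{thm:class}.
\begin{itemize}
\item \emph{Both models are flat.} If both are clusters, then all $\frC_m$ are $\logic$-frames, and
the cluster $Z$ is an amalgam. Otherwise, all $\frF_{m,0}$ are $\logic$-frames, and $\frF(Z,Z)$ is an
amalgam. An amalgam yields a lift, so this case is impossible.
\item \emph{Both models are narrow.} By~\eqref{eq:match}, there is an amalgam $\frF(Y,Z)$ with
$|Y|\le\mu$. This case is also impossible.
\item \emph{$\calM$ is narrow and $\calN$ is flat.} Every world of $C_\calN$ is above a seen world of
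$\calM$. So we may restrict $\calM$ to a core and the seen worlds, and there is a short obstruction.
\item \emph{$\calM$ is flat and $\calN$ is narrow.} This requires $\mu\ge1$. If the instance is
symmetric, each world of $C_\calN$ has the type of a world of $C_\calM=S_\calM$ and, hence, of a seen
world of $\calN$. So $C_\calN$ has at most two types, and there is a short obstruction by
Lemma~\ref{lem:shrink}(1,2).
\end{itemize}
This proves all the claimed $\Pi^p_2$ upper bounds.

\smallskip\noindent\textbf{Upper bound $\Pi^p_4$.}
It remains to detect obstructions with $\calM$ flat and $\calN$ narrow. We replace them by
obstructions that have a short description. A \emph{seed} consists of a profile $\pi$, a flat
$\logic$-model $\calM_0$ with at most $2n+t+4$ worlds that realizes $\pi$, and a model $\calN_0$ on
some $\frF_{m,0}$ with $m\le\mu$, such that $\calM_0\preceq\calN_0$.

Given a seed, let $P$ be the set of all valuations in $\Val$ that are $S$-admissible for $\pi$ and
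below some seen world of $\calN_0$. It is nonempty, and membership in it can be checked in polynomial
time. Obtain $\calM^*$ by adding to $\calM_0$ one seen world for each $v\in P$. Obtain $\calN^*$ by
adding to $\calN_0$ exactly $t$ unseen worlds for each $v\in P$. Both are $\logic$-models,
$\calM^*\vDash\phi$, and $\calM^*\preceq\calN^*$. So they form an obstruction if $\calN^*$ has no lift.
Sending each added world to a seen world above it defines a $\Lambda$-cover
$e\colon\calN^*\to\calN_0$.

Conversely, let $(\calM,\calN)$ be an obstruction with $\calM$ flat and $\calN$ narrow, and let $\calM$
realize $\pi$. Let $\calN_0$ be $\calN$ without its unseen worlds. Let $\calM_0$ consist of a core of
$\calM$, any $t$ seen worlds, and a seen world below each seen world of $\calN$. This is a seed.

Suppose its model $\calN^*$ has a lift $f\colon\calK\to\calN^*$. Then $e\circ f$ is a $\Lambda$-cover of
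$\calN_0$. Each unseen world $y$ of $\calN$ is above some $x\in C_\calM$. As $\calM$ is flat, $x$ is
seen, so its valuation is in $P$. By (F1), $\calK$ has an unseen world below $x$. Add an unseen copy of
this world and send it to $y$. Since $\calK$ has at least $t$ unseen worlds, these additions preserve
being an $\logic$-model. They preserve $\phi$ by Lemma~\ref{lem:prof}. We have obtained a lift of
$\calN$, a contradiction.

Thus, an obstruction exists iff there is a short obstruction or a seed whose $\calN^*$ has no lift.
Next, $\calN^*$ has a lift iff there are a profile $\pi'$ and a model $\calK_0$ such that
\begin{enumerate}
\item[(i)] $\calK_0$ has an irreflexive root, at most $\mu$ seen worlds, and at most $2n+4$ worlds, it
realizes $\pi'$, and it has a $\Lambda$-cover onto $\calN_0$;
\item[(ii)] for every $v\in P$, some $u\le v$ is $C$-admissible for $\pi'$.
\end{enumerate}
Indeed, a lift $f$ of $\calN^*$ has at most $\mu$ seen worlds by (F4). Restricting $e\circ f$ to these
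worlds and a core gives (i), and the preimages of the unseen worlds give (ii). Conversely, (ii) allows us
to extend $\calK_0$ by an unseen world below each unseen world of $\calN^*$. The result is an
$\logic$-model by the definition of $\mu$, and it is a lift by Lemma~\ref{lem:prof}.

This condition has the form $\exists\forall\exists$, with quantifiers over objects of polynomial size.
Seeds have polynomial size too, so the existence of an obstruction is in $\Sigma^p_4$.

\smallskip\noindent\textbf{Lower bound $\Pi^p_2$.}
Truth of quantified Boolean sentences with $j$ alternating blocks, the first universal, is
$\Pi^p_j$-complete~\cite{Stock}. Fix an instance $(\theta,\Lambda_0)$ with an obstruction
$(\calM,\calN)$, choosing it symmetric if $\logic$ lacks the UIP. Given
$\forall\vec a\,\exists\vec b\,\gamma$ over fresh atoms, let $\phi=\theta\vee\gamma$, and let $\Lambda$
consist of $\Lambda_0$ and all literals over $\vec a$.

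If the sentence is true, then $\top$ is an interpolant by Corollary~\ref{cor:easy}. Otherwise, give
$\vec a$ a value for which $\exists\vec b\,\gamma$ fails, at all worlds of $\calM$ and $\calN$. A lift of
$\calN$ would falsify $\gamma$ at its root and, hence, be a lift for $(\theta,\Lambda_0)$. So
$(\calM,\calN)$ is an obstruction for $(\phi,\Lambda)$.

\smallskip\noindent\textbf{Lower bound $\Pi^p_4$.}
Let $\mu\ge1$, so that all $\frF_{1,k}$ and all $\frC_m$ are $\logic$-frames. Given
$\forall\vec a\,\exists\vec b\,\forall\vec c\,\exists\vec d\,\gamma$, take fresh atoms $p_i,q_i$ for each
$c_i$ and fresh atoms $e_0,\dots,e_\mu$. Let $\phi=\kappa\wedge(\theta\vee\beta)$, where
\begin{align*}
\kappa&=\const(\vec a)\wedge\Box\Box\bigwedge\nolimits_i(p_i\vee q_i),\qquad\qquad
\theta=\bigwedge\nolimits_{i=0}^{\mu}\Diamond\Bigl(e_i\wedge\bigwedge\nolimits_{j<i}\overline{e_j}\Bigr),\\
\beta&=\const(\vec b)\wedge\Box\Box\Bigl(\gamma\wedge
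\bigwedge\nolimits_i\bigl((c_i\wedge p_i)\vee(\overline{c_i}\wedge q_i)\bigr)\Bigr).
\end{align*}
Let $\Lambda$ consist of all literals over $\vec a$ and the positive literals $p_i,q_i$. Note that $\theta$
requires $\mu+1$ seen worlds.

Suppose the sentence is true, and consider a model of $\kappa$. On $\frE$, formula $\beta$ holds vacuously.
Otherwise, $\vec a$ has a constant value on the cluster, and we give $\vec b$ a constant value for which
$\forall\vec c\,\exists\vec d\,\gamma$ holds. At each world of the cluster, we let $\vec c$ agree with
$\vec p$ and choose $\vec d$ to make $\gamma$ true. Now $\beta$ holds. So $\kappa$ is an interpolant by
Corollary~\ref{cor:easy}.

Suppose the sentence fails for some value of $\vec a$. We use this value at all worlds of two models. Say
that a world \emph{codes} a value $\vec u$ of $\vec c$ iff $p_i=u_i$ and $q_i=1-u_i$ there for all $i$. Let
$\calM$ be a cluster with $\mu+1$ worlds coding each $\vec u$, with the $e_i$ chosen to make $\theta$ true.
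Let $\calN$ have an irreflexive root and one seen world, both satisfying all $p_i$ and $q_i$, and $t$ unseen
worlds coding each $\vec u$. Then $\calM\vDash\phi$ and $\calM\preceq\calN$.

A lift of $\calN$ has at most $\mu$ seen worlds by (F4), so it must satisfy $\beta$. Consider a preimage of a
world coding $\vec u$. There, $p_i$ is false if $u_i=0$, and $q_i$ is false if $u_i=1$. So $\beta$ forces
$\vec c=\vec u$ at this preimage. Hence, the constant value of $\vec b$ satisfies
$\forall\vec c\,\exists\vec d\,\gamma$, contrary to the choice of $\vec a$. Thus, $(\calM,\calN)$ is an
obstruction.

\smallskip\noindent\textbf{Lower bound \coNEXP.}
It is \textsc{NExpTime}-complete to decide whether a graph on $\{0,1\}^j$ whose edge relation is given by a
Boolean circuit is 3-colourable~\cite{PY}. Using atoms $\vec w$ for the gates, write a propositional formula
$\varepsilon(\vec y,\vec z,\vec w)$ of polynomial length that is satisfiable in $\vec w$ iff
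$(\vec y,\vec z)$ is an edge. Take further atoms $\vec x,c_1,c_2,c_3,g,e$, and let $\beta$ be the conjunction
of $\const(\vec y,\vec z)$ and
\[
\Box\Box\Bigl(\vec x\approx\vec y\to\bigwedge_{i=1}^3\overline{c_i}\Bigr)\vee
\bigvee_{i=1}^3\bigl(\Diamond\Diamond(\vec x\approx\vec y\wedge c_i\wedge\varepsilon)\wedge
\Diamond\Diamond(\vec x\approx\vec z\wedge c_i)\bigr).
\]
We read a world of the cluster as giving vertex $\vec x$ each colour $i$ for which $c_i$ is true. Then
$\beta$ can be made true by changing $\vec y,\vec z,\vec w$ iff some vertex has no colour or the ends of some
edge share a colour. Let $\Lambda$ consist of all literals over $\vec x,c_1,c_2,c_3,g$, and let
$\phi=\theta\vee\beta$, where
\[
\theta=\begin{cases}
\Box\overline e\wedge\Diamond\Diamond(g\wedge e)&\text{if }\nu\ge1,\\
\Diamond(g\wedge e)\wedge\Diamond(g\wedge\overline e)&\text{if }\nu=0\text{ and }\mu\ge3.
\end{cases}
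\]
After padding, this instance is symmetric. If the graph is not 3-colourable, then $\top$ is an interpolant by
Corollary~\ref{cor:easy}.

Otherwise, fix a proper colouring, and let $T$ be the set of the $2^j$ valuations of $\vec x,c_1,c_2,c_3$ that
describe it. A \emph{block} is a set of worlds containing $t$ copies of each element of $T$ with $g$ true and
$t$ copies with $g$ false, with $e$ false throughout. In the models below, all worlds outside the block carry
one fixed element of $T$, and the two roots have the same valuation. The cluster of any lift of $\calN$ then
carries exactly the valuations in $T$. So a lift falsifies $\beta$ and must satisfy $\theta$.
\begin{itemize}
\item Let $\nu\ge1$. The seen worlds of each of $\calM$ and $\calN$ form a block. Model $\calM$ has one unseen
world, satisfying $g\wedge e$. Model $\calN$ has $\nu$ unseen worlds, all satisfying $\overline g$. By (F1) and
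(F4), a lift of $\calN$ has exactly $\nu$ unseen worlds, all satisfying $\overline g$. So it falsifies $\theta$.
\item Let $\nu=0$ and $\mu\ge3$. The unseen worlds of each of $\calM$ and $\calN$ form a block. Model $\calM$ has
three seen worlds, satisfying $g\wedge e$, $g\wedge\overline e$, and $\overline g$, respectively. Model $\calN$ has
$\mu$ seen worlds, exactly one of which satisfies $g$. By (F4), a lift of $\calN$ is bijective on seen worlds. So
it falsifies $\theta$.
\end{itemize}
In both cases, $\calM$ and $\calN$ are $\logic$-models, $\calM\vDash\theta$, and $\calM\preceq\calN$. Thus,
$(\calM,\calN)$ is an obstruction.\qed
\end{proof}

\section{Conclusion}

We determined which normal extensions of $\Kfive$ have the CIP, LIP, UIP, and ULIP. For every normal extension,
we computed uniform Lyndon interpolants in single-exponential time whenever they exist, and we found the
complexity of deciding whether they do. In the logics with $\mu\in\{1,2\}$ and $\nu=0$, polarities make this
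decision strictly harder unless the polynomial hierarchy collapses.

Our interpolants are explicit, but they are not extracted from a proof search. It would be interesting to obtain
the same bounds within the layered sequent calculi of~\cite{GJK}. The constant in our exponent depends on the
logic through the threshold $t$, and we do not know whether this can be avoided. For tabular logics we make no
claim of optimality; without polarities, the size of their interpolants is tied to open problems of circuit
complexity~\cite{tCKW}.

\appendix
\section{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:basic}.}
(1) Use induction on the formula, for all the stated pairs $(x,y)$ at once. Literals are preserved because
$x\le_\Lambda y$. The successor sets of $x$ and $y$ are $S_\calM$ and $S_\calN$, or $C_\calM$ and $C_\calN$. In both
cases they are related by $\sqsubseteq_\Lambda$, which gives the steps for $\Box$ and $\Diamond$.

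(2) On atoms where $u$ and $w$ agree, let $v$ agree with them. For any other atom, let $\ell$ be its literal that is
true at $u$. If $\ell\in\Lambda_1$, then $\ell\notin\Lambda_2$, and we let $v$ follow $u$. Otherwise, we let $v$
follow $w$.\qed

\subsubsection*{Proof of Lemma~\ref{lem:prof}.}
All worlds of the cluster have the same successors, so they agree on modal subformulas. Hence, for the actual
profile, $\vDash_A$ is truth at the root and $\vDash_B$ is truth in the cluster. This gives the first claim.

(1) We show by induction on $\theta$ that $x\vDash_B\theta$ implies $\calM,x\vDash\theta$ for all $x\in C_\calM$.
The propositional cases are immediate because negation occurs only in literals. If $\Box\theta'\in B$, then
$y\vDash_B\theta'$ for all $y\in C_\calM$. If $\Diamond\theta'\in B$, this holds for some $y\in C_\calM$. In both
cases the induction hypothesis applies. By the conditions on seen worlds, it follows that all formulas of $A$ are
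true at the root. So $\rho_\calM\vDash_A\phi$ gives $\calM\vDash\phi$.

(2) Take the root, one seen world if $\calM$ is serial, and one witness for each diamond formula in $A$ and in $B$.
A submodel containing these worlds realizes $\pi$. It is an $\logic$-model by (F2) and (F3).

(3) The additions respect admissibility and remove no witnesses.\qed

\subsubsection*{Proof of Lemma~\ref{lem:shrink}.}
(1) Suppose $\calN$ has more than $t$ seen worlds of one type. Delete one of them, $y$, that is not the root, and let
$y'$ be another one. The result $\calN'$ is an $\logic$-model with $\calM\preceq\calN'$. A lift of $\calN'$ would have
at least $t$ seen worlds. Add to it a seen copy of a seen preimage of $y'$, and send the copy to $y$. By
Lemmas~\ref{lem:thr} and~\ref{lem:prof}, this would give a lift of $\calN$. So $(\calM,\calN')$ is an obstruction.
Unseen worlds are treated in the same way. Repeat as long as possible.

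(2) Let $(\calM,\calN)$ be an obstruction. Suppose first that $|\calN|=O(n)$. Keep in $\calM$ a core and, for each
$y\in C_\calN$, one world of $C_\calM$ below $y$, chosen seen if $y$ is seen. This submodel has $O(n)$ worlds and still
forms an obstruction with $\calN$.

Suppose now that $|\calM|=O(n)$. Mark the root of $\calN$ and, for each $x\in C_\calM$, one world of $C_\calN$ above
$x$, chosen seen if $x$ is seen. Give each unmarked world $y$ the valuation of a world of $C_\calM$ below $y$, chosen
seen if $y$ is seen. The resulting model $\calN'$ satisfies $\calM\preceq\calN'$. The identity is a $\Lambda$-cover
$\calN'\to\calN$, so $\calN'$ has no lift either. It has $O(n)$ types, and (1) reduces it to $O(n)$ worlds.

(3) The case of $\frE$ is immediate, so let $\calN$ be serial. Take a lift realizing $\pi$, with a core $\calK_0$.
Besides $\calK_0$, keep one seen preimage of each seen world of $\calN$ that has no seen preimage in $\calK_0$, and one
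preimage of each unseen world that has no preimage in $\calK_0$. The result is a lift of the stated size.

To find a lift of this form, enumerate the profiles $\pi$, the serial models $\calK_0$ with at most $2n+2$ worlds that
realize $\pi$, and the maps $f\colon\calK_0\to\calN$ with $x\le f(x)$ that send the root to the root, seen worlds to seen
worlds, and the cluster into the cluster. There are $(2^n|\calN|)^{O(n)}$ choices. Each choice determines the worlds of
$\calN$ that still need a preimage and, hence, the frame of the lift. Check that this frame is an $\logic$-frame. Then
check that each of these worlds has a valuation below it that is $S$-admissible if the world is seen and
$C$-admissible if it is unseen. By Lemma~\ref{lem:prof}(3), these valuations can be chosen independently of each
other.\qed

\end{document}
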